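# Emergence of a Capacity Bottleneck in Deep Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information can cross a deep network with noisy neurons whose weights are frozen. Let the width be $n$ and the depth $L\ge C\log n$. With probability $1-e^{-nL}$ over a Gaussian initialization $W^0$, *every* choice of weights $W$ defines a channel of Shannon capacity at most $C(1+\|W-W^0\|_F^2/L)\log n$. For any distribution of the weights, the same bound holds on average with the KL divergence per neuron in place of the squared distance per layer. This covers all bounded coordinatewise activations and all normalized Lipschitz ones, at every weight scale and every positive noise level. The bounds are tight: over a polynomial range of depths and rates, a random sign network carries $M$ nats with probability $\exp(-\Theta(nL(1+M/\log n)))$. As a consequence, minimizing the information in the weights of a deep enough stack yields a representation that is minimal up to a constant factor and an additive $O(\log n)$, although no layer is narrow.

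## 1. Introduction

Deep networks are believed to discard the variability of their input that the task does not need. Yet a layer of $n$ neurons can hold on the order of $n$ nats, even if the neurons are noisy, and usual architectures have no layer narrow enough to force compression.

Achille and Soatto (2018) proposed an explanation: stacking noisy layers whose weights contain little information should produce representations that are minimal, and hence insensitive to nuisances. Their bound for several layers, however, is the smallest of the single-layer bounds. It is never below the width, and it does not improve with depth. It also averages over the weights, so it does not limit what one particular trained network retains. This leaves a question: *does depth itself create a bottleneck in a fixed wide network, and what decides its size?*

We show that it does, and that the size is set by the information in the weights *per neuron*. Specifically:

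(a) After $O(\log n)$ layers, the capacity is $O(\log n)$ times one plus this quantity. The input distribution may be chosen after seeing the weights, and the decoder knows them (Theorem 3.1).

(b) The bound holds simultaneously for all deterministic weights, in terms of their distance from initialization. It therefore applies to every training algorithm (Theorem 3.2).

(c) The rate is optimal up to constants. For sign networks, carrying even a fraction of a bit costs a constant amount per neuron (Theorem 4.2).

(d) Near-minimizers of the Information Bottleneck Lagrangian of the weights have nearly minimal activations (Corollary 5.1).

### 1.1 Related work

Shwartz-Ziv and Tishby (2017) reported compression of the activations during training. Saxe et al. (2018) disputed its generality and stressed that the mutual information degenerates without noise. We use the additive-noise model of Goldfeld et al. (2019) and a Gaussian prior, where Achille and Soatto use multiplicative noise and an improper prior. Achille, Paolini and Soatto (2019) relate weights and activations through local approximations based on Fisher information.

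Strong data processing inequalities bound the information crossing a noisy cascade for all weights (Evans and Schulman, 1999; Polyanskiy and Wu, 2016). Because they must allow for error correction, they are very weak for wide layers. For $n$ binary neurons with flip probability $\epsilon$, the contraction factor of Zhou et al. (2021) is $1-(4\epsilon(1-\epsilon))^n$, which has no effect until the depth is exponential in $n$. Our bounds take effect at logarithmic depth, and quantify the cost of resisting the noise.

For random weights, mean-field theory follows the correlation of two inputs and distinguishes an ordered and a chaotic phase (Poole et al., 2016; Schoenholz et al., 2017). Gabrié et al. (2018) compute mutual information at fixed depth, Li and Saad (2019) study large deviations of sensitivity, and Matzberger and Prochno (2026) determine the error of recovering the input of a random ReLU network. These works do not bound capacity for arbitrary trained weights.

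The closest phenomenon is the bottleneck rank of Jacot (2023), where the squared parameter norm per layer of a very deep noiseless network controls the rank of its Jacobian. Our quantity is measured from a full-rank random initialization, whose own squared norm per layer is of order $n$. It controls information, which the rank of a Jacobian does not.

The proof uses Gaussian hypercontractivity (Nelson, 1973) in its entropic form (Carlen and Cordero-Erausquin, 2009) and the transport inequality of Talagrand (1996). Simplifying a distribution by revealing a few noisy observations is the idea of pinning and stochastic localization (Montanari, 2008; Eldan, 2020). Our use of conditionally independent copies is related to presampling (Unruh, 2007), and such copies are used to bound information in Gaussian regression by OpenAI (2026). The new step is Proposition B.1.

## 2. Preliminaries

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F^2$ for the sum of squared entries, over all layers if there are several. Let $n\ge2$, $\gamma=\mathcal N(0,I_n)$ and $B=\{z\in\mathbb R^n:|z|^2\le n\}$.

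### 2.1 Noisy networks

A network with $n\times n$ weight matrices $W=(W_1,\dots,W_L)$ maps $z_0=x\in B$ to

$$h_\ell=W_\ell z_{\ell-1}+\sigma\xi_\ell,\qquad z_\ell=\phi_\ell(h_\ell)\in B,\qquad \ell=1,\dots,L .$$

Here $\sigma>0$, and the $\xi_\ell\sim\gamma$ are independent of each other and of $(x,W)$. The activation $\phi_\ell$ may use independent randomness of its own. The input may be the output of any encoder, so the network can be a segment of a larger model.

A law $\nu$ is **$\tau$-concentrated** if $\mathbb E_\nu\exp\big((F-\mathbb E_\nu F)^2/\tau\big)\le2$ for every convex 1-Lipschitz function $F$.

**Modeling assumption.** There is $\tau_0$ such that the law of $\phi_\ell(b+\sqrt v\,\xi)$, with $\xi\sim\gamma$, is $\tau_0(1+v)$-concentrated for all $\ell$, $b\in\mathbb R^n$ and $v>0$.

By Talagrand's convex concentration inequality and by Gaussian concentration, respectively (Ledoux, 2001), this holds with $\tau_0$ independent of $n$ for:

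- any measurable coordinatewise activation with values in $[-1,1]$, such as tanh, sign, or a clipped or quantized ReLU, with or without dropout;
- any $O(1)$-Lipschitz map into $B$, such as ReLU with RMS normalization, $h\mapsto h_+/\sqrt{\epsilon_0+|h_+|^2/n}$ for fixed $\epsilon_0>0$.

### 2.2 Capacity and information in the weights

The **capacity** of fixed weights $W$ is

$$\operatorname{Cap}(W)=\sup I(x;h_L),$$

where the supremum is over all laws of $x$ on $B$. It bounds $I(x;z_L)$ on training data, test data and adversarial data alike.

The prior $p=p_1^{\otimes L}$ has independent $\mathcal N(0,s^2/n)$ entries, for an arbitrary $s>0$. The **information in the weights** of a distribution $q$ is $\mathrm{KL}(q\|p)$. We do not assume that $q$ is Gaussian or that its layers are independent. Constants $c,C>0$ depend only on $(s,\sigma,\tau_0)$ and on any subscript shown.

## 3. Stacking layers creates a bottleneck

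**Theorem 3.1 (Capacity and information per neuron, Appendix C.1).** *If $L\ge C\log n$, then for every distribution $q$ of the weights,*

$$\mathbb E_{W\sim q}\operatorname{Cap}(W)\le C\Big(1+\frac{\mathrm{KL}(q\|p)}{nL}\Big)\log n .$$

The denominator is the number of neurons. In particular, $o(1/\log n)$ nats per weight force $o(1)$ nats per activation. A single trained network has infinite KL divergence, but it obeys the same law.

**Theorem 3.2 (All weights at once, Appendix C.2).** *Let $L\ge C\log n$. With probability at least $1-e^{-nL}$ over $W^0\sim p$, every $W$ satisfies*

$$\operatorname{Cap}(W)\le C\Big(1+\frac{\|W-W^0\|_F^2}{L}\Big)\log n .$$

The update may depend on $W^0$ in any way. The bound is $o(n)$ for updates of norm $o(\sqrt{n/\log n})$ in each layer, which can dwarf the operator norm of the initialization. Thus the result is not restricted to networks that are close to their linearization.

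**Corollary 3.3 (Insensitivity to nuisances).** *Let the test data be independent of $W\sim q$. Let $\chi_1,\dots,\chi_R$ be mutually independent nuisances that affect the network only through $x$. For $C\log n\le\ell\le L$,*

$$\sum_{i=1}^R I(z_\ell;\chi_i\mid W)\le C\Big(1+\frac{\mathrm{KL}(q\|p)}{n\ell}\Big)\log n .$$

Indeed, by independence and data processing the sum is at most $I(z_\ell;x\mid W)$, and Theorem 3.1 applies to the first $\ell$ layers. With $O(1)$ nats per neuron, the last layer therefore holds at most $\delta$ nats about all but $O(\delta^{-1}\log n)$ of the nuisances, however many there are.

### Why the bound holds

Distances cannot be used to prove these theorems, since a layer may be discontinuous or chaotic. We use another source of contraction. Adding noise to a nearly Gaussian vector reduces by a fixed factor its information about anything downstream.

The pre-activations of a trained network are far from Gaussian. We therefore reveal side information at each layer and average over the earlier weights. If a layer holds about $\kappa n$ nats, it is a Gaussian matrix plus a perturbation with $O(\kappa)$ significant directions. Revealing $O(\kappa)$ nats about the activation then suffices to shrink its divergence from a Gaussian by a constant factor, down to a floor of order $\kappa$.

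After $O(\log n)$ layers the floor is reached, and $O(\kappa\log n)$ nats have been revealed. Another $O(\log n)$ layers erase the rest. The main difficulty is that the side information also leaks information about the Gaussian matrix. We control this leak using $O(\kappa)$ conditionally independent copies of the activation.

## 4. The price of capacity

We now take $\phi_\ell=\operatorname{sign}$ and $n$ sufficiently large. The following construction plants a low-rank mean, as in layered associative memories (Domany, Kinzel and Meir, 1989). We tune its gain to one, so that each planted direction carries an analog value.

**Proposition 4.1 (A code for the stack, Appendix C.3).** *Let $k,L\le n^{1/8}$ be positive integers. There are a factorized Gaussian $q_k$ with $\mathrm{KL}(q_k\|p)\le CnLk$, at least $n^{k/16}$ codewords in $\{\pm1\}^n$, and a fixed decoder that recovers each codeword from $z_L$ with error probability at most $e^{-n^{1/5}}$ under $q_k$.*

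The distribution $q_k$ is the prior shifted by a matrix of squared norm $O(k)$ in each layer. By Fano's inequality, both theorems of Section 3 are therefore tight, including the logarithm.

The least information needed for capacity above $M$ is $-\log p(\operatorname{Cap}>M)$, since this is the minimum of $\mathrm{KL}(q\|p)$ over distributions supported on that event.

**Theorem 4.2 (The price of capacity, Appendix C.4).** *Fix $\delta>0$. If $C_\delta\log n\le L\le n^{1/8}$ and $\delta\le M\le n^{1/8}$, then*

$$c_\delta\, nL\Big(1+\frac M{\log n}\Big)\le-\log p\big(\operatorname{Cap}(W)>M\big)\le C\,nL\Big(1+\frac M{\log n}\Big).$$

*The left inequality needs no upper limit on $L$ or $M$.*

There is thus a transition at a constant amount of information per neuron. Below one constant, the network cannot be made to carry even $\delta$ nats. Above another, it can carry order $\log n$ nats.

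## 5. Minimal weights give nearly minimal representations

Place the sign network between an encoder with values in $B$ and a decoder. Their parameters have an arbitrary prior, independent of $p$, and $\bar p$ denotes the joint prior. For $N$ training samples with labels in $\mathcal Y$, $|\mathcal Y|\ge2$, consider the Lagrangian of the weights with the classification loss:

$$\mathcal L(q)=\mathbb E_q[\text{number of training errors}]+\beta\,\mathrm{KL}(q\|\bar p).$$

Let $k=\lceil16\log|\mathcal Y|/\log n\rceil$ and assign distinct codewords of Proposition 4.1 to the labels. We say the task has **cost at most $K_0$** if some distribution of the encoder and decoder, within divergence $K_0$ of their prior, sends every training input to the codeword of its label and decodes as in that proposition.

**Corollary 5.1 (Emergence of near-minimality).** *Suppose the task has cost at most $K_0$, that $C\log n\le L\le n^{1/8}$, $k\le n^{1/8}$, and $N\le\beta e^{n^{1/5}}$. Every $q$ with $\mathcal L(q)\le2\inf\mathcal L$ has training error rate at most $C\beta(K_0+nLk)/N$, and*

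$$\mathbb E_q\operatorname{Cap}(W)\le C\log|\mathcal Y|+C\Big(1+\frac{K_0}{nL}\Big)\log n .$$

*Proof.* Combining the given encoder and decoder with $q_k$ shows that $\inf\mathcal L\le\beta(1+K_0+CnLk)$. Both terms of $\mathcal L(q)$ are at most twice this. Apply Theorem 3.1 to the marginal of $q$ on $W$. ∎

For balanced deterministic labels, every sufficient representation holds at least $\log|\mathcal Y|$ nats. Once $nL\ge K_0$, the learned representation holds $O(\log|\mathcal Y|+\log n)$ nats, whatever the test distribution. This is true whichever encoder the optimizer selects, even one that passes on all of its input.

## 6. Discussion and conclusion

Information that crosses a deep noisy network has to be paid for again at each layer, at a rate of order $n/\log n$ nats of weights for each nat carried. This proves a quantitative form of the duality between weights and activations proposed by Achille and Soatto, in which depth is essential and the weights are frozen.

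We obtain minimality up to constants, and not exact invariance. We prove nothing about disentanglement. The constants grow as the noise vanishes and have not been optimized. Skip connections that bypass the weight matrices are outside the model.

## Appendix A. Information inequalities

For a reference law $\mu$ determined by a random variable $\Omega$, write

$$D(X\mid\Omega\,\|\,\mu)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid\Omega)\,\|\,\mu\big).$$

We repeatedly use the identity

$$D(X\mid\Omega,\Omega'\,\|\,\mu)=D(X\mid\Omega\,\|\,\mu)+I(X;\Omega'\mid\Omega).\tag{1}$$

In particular, dropping $\Omega'$ cannot increase the divergence.

**Lemma A.1.** *Let $\zeta$ be a standard Gaussian vector independent of all other variables in each statement.*

*(a) If $P$ is an orthogonal projection determined by $\Omega$, then $I(V;P(X+\sqrt t\zeta)\mid\Omega)\le\mathbb E|PX|^2/(2t)$. Also, $I(V;X+\sqrt t\zeta\mid\Omega)\le\frac n2\log\big(1+\mathbb E|X|^2/(nt)\big)$.*

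*(b) If the scalar $a$ is determined by $\Omega$, then*

$$D\big(ag+Y+\eta\zeta\mid\Omega\,\|\,\mathcal N(0,(a^2+\eta^2)I)\big)\le D(g\mid\Omega\,\|\,\gamma)+\mathbb E|Y|^2/(2\eta^2).$$

*(c) Let $D_0=D(W\mid\Omega\,\|\,p_1)$ for a random matrix $W$. From $(W,\Omega)$ and fresh randomness one can generate $G\sim p_1$, independent of $\Omega$, with $\mathbb E\|W-G\|_F^2\le2s^2D_0/n$. Moreover $\mathbb P(\|G\|>s(2+t))\le e^{-nt^2/2}$, and so $\mathbb E\|W\|^2\le C(1+D_0/n)$.*

*(d) Let $\Omega$ determine a $\tau$-concentrated law $\nu$ with mean $\bar z$, and a matrix $A$ with $\|A\|^2\le a$ for a constant $a$. If $u=z-\bar z$ and $d=D(z\mid\Omega\,\|\,\nu)$, then*

$$\mathbb E|Au|^2\le4\tau\,\mathbb E\|A\|_F^2+2\tau ad,\qquad\mathbb E\big(|u|-\mathbb E_\nu|u|\big)^2\le\tau(1+d).$$

*Proof.* Part (a) is the capacity bound for the Gaussian channel.

For (b), the chain rule and convexity bound the divergence of $(g,Y+\eta\zeta)$ from $\gamma\otimes\mathcal N(0,\eta^2I)$ by the right-hand side. Then use data processing.

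For (c), apply Talagrand's inequality $\mathsf W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$, rescaled, for each value of $\Omega$. The tail bound is in Davidson and Szarek (2001).

For (d), fix $\Omega$ and let $\mu$ be the conditional law of $z$. For convex 1-Lipschitz $F$, the Donsker–Varadhan inequality gives

$$\mathbb E_\mu(F-\mathbb E_\nu F)^2\le\tau\big(1+\mathrm{KL}(\mu\|\nu)\big).$$

Taking $F=|u|$ gives the second claim. Taking $F$ linear and $\mu=\nu$ gives $\mathbb E_\nu|Au|^2\le\tau\|A\|_F^2$. Taking $F=|Au|/\|A\|$ then gives $\mathbb E_\mu|Au|^2\le2\tau\|A\|_F^2+2\tau\|A\|^2(1+\mathrm{KL}(\mu\|\nu))$. Average over $\Omega$. ∎

**Lemma A.2 (Contraction near a Gaussian).** *Let $h=m+\eta\xi$, with $\xi\sim\gamma$ independent of $(m,\Omega)$. Let $V$ be conditionally independent of $m$ given $(h,\Omega)$. Let $\Omega$ determine $b\in\mathbb R^n$ and $0<w\le w_*$, and put $r=\sqrt{w_*/(w_*+\eta^2)}$. If $D_0=D(m\mid\Omega\,\|\,\mathcal N(b,wI))$ and $J=I(h;V\mid\Omega)$ are finite, then*

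$$D\big(h\mid\Omega\,\|\,\mathcal N(b,(w+\eta^2)I)\big)\le rD_0,\qquad I(m;V\mid\Omega)\le\min\{J,\ r(J+D_0)\}.$$

*Proof.* Let $\pi$ be the law that $(m,h)$ would have if $m\sim\mathcal N(b,wI)$. Its correlation is at most $r$, so Nelson's theorem gives $\mathbb E_\pi f_1(m)f_2(h)\le\|f_1\|_{1+r}\|f_2\|_{1+r}$. For a law $\mu$ with marginals $\mu_i$, take $f_i=(d\mu_i/d\pi_i)^{1/(1+r)}$. The Donsker–Varadhan inequality with test function $\log(f_1f_2)$ yields

$$\mathrm{KL}(\mu_1\|\pi_1)+\mathrm{KL}(\mu_2\|\pi_2)\le(1+r)\,\mathrm{KL}(\mu\|\pi).$$

Apply this to $\mu=\operatorname{law}(m,h\mid V,\Omega)$ and average. If $d$ is the divergence of $h$ in the statement, (1) gives

$$\big(D_0+I(m;V\mid\Omega)\big)+(d+J)\le(1+r)(D_0+J).$$

Hence $I(m;V\mid\Omega)+d\le r(D_0+J)$. A constant $V$ gives $d\le rD_0$. The bound by $J$ is data processing. ∎

**Lemma A.3 (Copies).** *Let a matrix $G$ and a vector $z$ be jointly distributed, and fix a law $\nu$ and a vector $\bar z$. Given $G$, draw $z^1,\dots,z^k$ independently from $\operatorname{law}(z\mid G)$. Let $Q_i$ project onto the span of the $z^{i'}-\bar z$ with $i'<i$. Put $g^i=\sqrt n\,Ge_i/s$, where $e_i$ is the unit vector along $Q_i^\perp(z^i-\bar z)$. If that vector vanishes, let $g^i\sim\gamma$ be fresh. Then*

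$$\frac1k\sum_{i=1}^kD(g^i\mid z^{\le i},GQ_i\,\|\,\gamma)\le\frac{\mathrm{KL}(\operatorname{law}G\,\|\,p_1)}k+D(z\mid G\,\|\,\nu).$$

*Proof.* The divergence of $(G,z^{\le k})$ from $p_1\otimes\nu^{\otimes k}$ is $k$ times the right-hand side. By the chain rule it is at least $D(G\mid z^{\le k}\,\|\,p_1)$.

For fixed $z^{\le k}$, the $e_i$ are orthonormal, so the $g^i$ are independent standard Gaussians under $p_1$. By data processing and the chain rule, the last divergence is at least $\sum_iD(g^i\mid g^{<i},z^{\le k}\,\|\,\gamma)$. Finally, $GQ_i$ is a function of $(g^{<i},z^{<i})$, so (1) applies. ∎

## Appendix B. One layer

The next proposition allows the input of a layer to depend on its weights. It is essential that the coefficient of $d$ in (ii) can be made arbitrarily close to one. In this appendix, constants may depend on $s,\eta,\tau$, and only $C_\varepsilon$ depends on $\varepsilon$.

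**Proposition B.1.** *Let $(\Omega,W,z)$ be jointly distributed, with $W$ an $n\times n$ matrix and $z\in B$. Let $\Omega$ determine a $\tau$-concentrated law $\nu$ on $B$. Suppose that*

$$\kappa=1+D(W\mid\Omega\,\|\,p_1)/n,\qquad d=D(z\mid W,\Omega\,\|\,\nu)$$

*are finite. Let $m=Wz+\eta(\xi^1+\xi^2+\xi^3+\xi^4)$, with fresh independent $\xi^i\sim\gamma$, and let $0<\varepsilon<1$. From $(\Omega,W,z,\xi^1,\xi^2,\xi^3)$ and fresh randomness one can generate $S=(b,w)$, with $b\in\mathbb R^n$ and $\eta^2\le w\le\eta^2+4s^2$, such that*

*(i) $I(z;S\mid W,\Omega)\le C_\varepsilon\kappa$;*

*(ii) $D(m\mid\Omega,S\,\|\,\mathcal N(b,wI))\le(1+C\varepsilon)d+C_\varepsilon\kappa$;*

*(iii) $I(S;\Omega)\le n(C_\varepsilon+\kappa/2)$.*

*Proof.* Let $\bar z$ be the mean of $\nu$ and $u=z-\bar z$, so that $|u|\le2\sqrt n$. Let $\zeta^1,\zeta^2\sim\gamma$ and $\zeta^3\sim\mathcal N(0,1)$ be fresh. We will observe $u$ with noise of variance

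$$t=\min\{n,\ \varepsilon^2(\kappa+d)/\kappa\}.$$

Note that $\varepsilon^2\le t\le n$, that $\kappa t\le\varepsilon^2(\kappa+d)$, and that

$$\min\{4n,\ C_\varepsilon(\kappa+d)\}/t\le C'_\varepsilon\kappa.\tag{2}$$

**Step 1: reveal the mean.** Put $b_1=W\bar z+\eta\xi^1$ and $\Omega_1=(\Omega,b_1)$. By Lemma A.1(a,c), $I(W;b_1\mid\Omega)\le Cn\kappa$. Hence $D(W\mid\Omega_1\,\|\,p_1)\le Cn\kappa$.

Lemma A.1(c) now gives $W=G+\Delta$, where $G\sim p_1$ is independent of $\Omega_1$ and $\mathbb E\|\Delta\|_F^2\le C\kappa$. Define

$$K=\lfloor\|\Delta\|_F^2\rfloor+1,\qquad k=\lceil K/\varepsilon\rceil,\qquad\Theta=(\Omega_1,W,G).$$

Then $\mathbb Ek\le C\kappa/\varepsilon$ and $H(K)\le1+\log\mathbb EK\le C\kappa$. Since $\Theta$ is conditionally independent of $z$ given $(W,\Omega)$, we have $D(z\mid\Theta\,\|\,\nu)=d$.

**Step 2: reveal the amplified directions.** Let $P$ project onto the right singular vectors of $\Delta$ whose squared singular values exceed $\varepsilon$. Then $\operatorname{rank}P\le k$ and $\|\Delta P^\perp\|^2\le\varepsilon$. Put

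$$a_1=P(u+\sqrt t\zeta^1),\qquad b_2=\Delta a_1+\eta\xi^2,\qquad\Omega_2=(\Omega_1,K,b_2).$$

By Lemma A.1(d), $\mathbb E|Pu|^2\le\min\{4n,C_\varepsilon(\kappa+d)\}$. Lemma A.1(a), (2) and (1) give

$$I(z;a_1\mid\Theta)\le C_\varepsilon\kappa,\qquad D(z\mid G,\Omega_2\,\|\,\nu)\le D(z\mid\Theta,a_1\,\|\,\nu)\le d+C_\varepsilon\kappa.\tag{3}$$

The remainder $Y_1=\Delta(u-a_1)=\Delta P^\perp u-\sqrt t\,\Delta P\zeta^1$ satisfies, again by Lemma A.1(d),

$$\mathbb E|Y_1|^2\le C(\kappa+\varepsilon d+\kappa t)\le C(\kappa+\varepsilon d).\tag{4}$$

We next bound what has been revealed about $G$. Let $\Lambda=\mathrm{KL}(\operatorname{law}(G\mid\Omega_2)\,\|\,p_1)$. Revealing $K$ contributes at most $H(K)$ to its mean. Given $K$, revealing $b_2$ contributes at most $\mathbb E[|\Delta a_1|^2\mid K]/(2\eta^2)$, by Lemma A.1(a).

Lemma A.1(d), applied conditionally on $K$, gives $\mathbb E[|\Delta a_1|^2/K]\le4\tau+2\tau d+t$. Since $k\ge\max\{1,K/\varepsilon\}$ and $t\le1+d$,

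$$\mathbb E[\Lambda/k]\le H(K)+C\varepsilon(1+d)\le C(\kappa+\varepsilon d).\tag{5}$$

**Step 3: spread this leak over copies.** Given $K$, choose $j$ uniformly in $\{1,\dots,k\}$. Draw $z^1,\dots,z^{j-1}$ from $\operatorname{law}(z\mid G,\Omega_2)$, using independent fresh randomness, and set $z^j=z$. Let $Q=Q_j$ and $g=g^j$ be as in Lemma A.3, so that

$$GQ^\perp u=(s/\sqrt n)\,|Q^\perp u|\,g .$$

Put $R=(\Omega_2,j,z^{<j},GQ)$. Given $(\Omega_2,j,G)$, the vectors $z^1,\dots,z^j$ are independent and identically distributed. Apply Lemma A.3 for each value of $\Omega_2$ and average. By (3) and (5),

$$D(g\mid R,z\,\|\,\gamma)\le\mathbb E[\Lambda/k]+D(z\mid G,\Omega_2\,\|\,\nu)\le(1+C\varepsilon)d+C_\varepsilon\kappa.\tag{6}$$

We also have $\|GQ\|_F^2\le9s^2k+n(\|G\|^2-9s^2)_+$. The tail bound in Lemma A.1(c) therefore gives

$$\mathbb E\|GQ\|_F^2\le C\kappa/\varepsilon.\tag{7}$$

**Step 4: define $S$.** Let $a_2=Q(u+\sqrt t\zeta^2)$. Let $a_3$ be $|Q^\perp u|+\sqrt t\zeta^3$, clipped to $[0,2\sqrt n]$. Set

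$$b=b_1+b_2+Ga_2+\eta\xi^3,\qquad w=s^2a_3^2/n+\eta^2 .$$

*Proof of (ii).* Substitution gives

$$m-b=(sa_3/\sqrt n)\,g+Y_1+Y_2+Y_3+\eta\xi^4,$$

where $Y_2=-\sqrt t\,GQ\zeta^2$ and $Y_3=(s/\sqrt n)(|Q^\perp u|-a_3)g$.

By (7), $\mathbb E|Y_2|^2\le C\varepsilon(\kappa+d)$. Next, $\big||Q^\perp u|-a_3\big|\le\sqrt t|\zeta^3|$ and $\mathbb E|g|^2\le n+n\mathbb E\|G\|^2/s^2\le Cn$. As $\zeta^3$ is independent of $g$, this gives $\mathbb E|Y_3|^2\le Ct\le C\varepsilon(\kappa+d)$.

The pair $(\Omega,S)$ is a function of $(R,z,\zeta^2,\zeta^3,\xi^3)$, and the last three variables are independent of $(g,R,z)$. So (6) also bounds $D(g\mid\Omega,S\,\|\,\gamma)$. Lemma A.1(b) and (4) now give (ii).

*Proof of (i).* Let $\Theta'=(\Theta,a_1,\xi^2,j,z^{<j})$. Given $(\Theta,a_1)$, the other components of $\Theta'$ are independent of $z$. By (3),

$$I(z;\Theta'\mid W,\Omega)\le C_\varepsilon\kappa,\qquad D(z\mid\Theta'\,\|\,\nu)\le d+C_\varepsilon\kappa .$$

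The projection $Q$ is determined by $\Theta'$ and has rank less than $k$. Lemma A.1(d) and $\big||Q^\perp u|-|u|\big|\le|Qu|$ show that both $\mathbb E|Qu|^2$ and $\mathbb E(|Q^\perp u|-\mathbb E_\nu|u|)^2$ are at most $\min\{4n,C_\varepsilon(\kappa+d)\}$.

Lemma A.1(a) and (2) then give $I(z;a_2,a_3\mid\Theta')\le C_\varepsilon\kappa$. Since $S$ is a function of $(\Theta',a_2,a_3,\xi^3)$, (i) follows from the chain rule.

*Proof of (iii).* From $|u|^2\le4n$, $t\le n$ and (7), we get $\mathbb E|b_1+b_2+Ga_2|^2\le C_\varepsilon n\kappa$. The two bounds of Lemma A.1(a) give

$$I(S;\Omega)\le I(a_3;\Omega)+I(b;\Omega\mid a_3)\le\frac{2n}{\varepsilon^2}+\frac n2\log(1+C_\varepsilon\kappa).$$

Since $\kappa\ge1$, the logarithm is at most $\log(1+C_\varepsilon)+\kappa$. ∎

## Appendix C. Proofs of theorems

The law of $h_L$ is continuous in $(x,W)$ in total variation, and mutual information is weakly lower semicontinuous. The supremum defining $\operatorname{Cap}$ may therefore be restricted to a fixed countable family of finitely supported laws. It follows that $\operatorname{Cap}$ is lower semicontinuous and that nearly optimal input laws can be selected measurably in $W$.

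### C.1 Proof of Theorem 3.1

We may assume that $\mathrm{KL}(q\|p)$ is finite. Set $\eta^2=\sigma^2/5$, $w_*=\eta^2+4s^2$ and $\tau=\tau_0(1+\sigma^2+4s^2)$. Let $r<1$ be as in Lemma A.2. Fix $\varepsilon$ so that $\rho=r(1+C\varepsilon)<1$, with $C$ from Proposition B.1(ii). Let $T=\lceil\log n/\log(1/\rho)\rceil$.

**A short network.** First let $L=L_0:=2T+2$, and put $A=L_0+\mathrm{KL}(q\|p)/n$. We show that

$$I(x;h_L\mid W)\le CA\tag{8}$$

for every joint law of $(x,W)$ with $W\sim q$. Choosing a nearly optimal input law for each $W$ then gives $\mathbb E_q\operatorname{Cap}\le CA$.

Write $\sigma\xi_\ell=\eta(\xi_\ell^1+\dots+\xi_\ell^5)$ and $m_\ell=h_\ell-\eta\xi_\ell^5$. We construct $S_\ell=(b_\ell,w_\ell)$ recursively, starting from the constant $S_1=(0,4\eta^2)$. Let $\mu_\ell=\mathcal N(b_\ell,(w_\ell+\eta^2)I)$.

For $2\le\ell\le L-1$, obtain $S_\ell$ from Proposition B.1 with $\Omega=(S_{\ell-1},W_{>\ell})$, matrix $W_\ell$, vector $z_{\ell-1}$, and $\nu$ the image of $\mu_{\ell-1}$ under $\phi_{\ell-1}$. This $\nu$ is $\tau$-concentrated. The construction adds variables without changing the law of the network. Define

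$$\begin{aligned}
\kappa_\ell&=1+D(W_\ell\mid S_{\ell-1},W_{>\ell}\,\|\,p_1)/n,&\quad J_\ell&=I(h_\ell;h_L\mid S_\ell,W_{>\ell}),\\
D_\ell&=D(m_\ell\mid S_\ell,W_{>\ell}\,\|\,\mathcal N(b_\ell,w_\ell I)),&\quad d_\ell&=D(h_\ell\mid S_\ell,W_{>\ell}\,\|\,\mu_\ell).
\end{aligned}$$

By Lemma A.1,

$$d_1\le\frac{n\,\mathbb E\|W_1\|^2}{2\sigma^2}\le CnA,\qquad J_\ell\le\frac{n\,\mathbb E\|W_L\|^2}{2\sigma^2}\le CnA\quad(\ell<L).$$

The recursions below show inductively that the other quantities are finite.

*The weights.* Let $k_\ell=D(W_\ell\mid W_{>\ell}\,\|\,p_1)/n$, so that $\sum_\ell k_\ell=\mathrm{KL}(q\|p)/n$. We have $\kappa_2=1+k_2$. For $\ell\ge3$, (1) and part (iii) give

$$\kappa_\ell\le1+k_\ell+I(S_{\ell-1};W_{\ge\ell})/n\le C+k_\ell+\kappa_{\ell-1}/2 .$$

Hence $\sum_\ell\kappa_\ell\le CA$.

*Forward contraction.* By data processing, the quantity $d$ in the application at layer $\ell$ is at most $d_{\ell-1}$. Part (ii), with $S_{\ell-1}$ dropped from the conditioning, and Lemma A.2 give

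$$D_\ell\le(1+C\varepsilon)d_{\ell-1}+C\kappa_\ell,\qquad d_\ell\le rD_\ell .$$

Thus $D_2\le CnA$, and $D_\ell\le\rho D_{\ell-1}+C\kappa_\ell$ for $\ell\ge3$. Since $\rho^T\le1/n$, summing gives $\sum_{\ell=T+2}^{L-1}D_\ell\le CA$.

*Backward contraction.* Given $(m_\ell,S_\ell,W_{>\ell})$, the output is independent of $(z_{\ell-1},S_{\ell-1},W_\ell)$. By the chain rule and part (i),

$$\begin{aligned}
J_{\ell-1}&\le I(z_{\ell-1};S_\ell\mid S_{\ell-1},W_{\ge\ell})+I(z_{\ell-1};h_L\mid S_{\ell-1},S_\ell,W_{\ge\ell})\\
&\le C\kappa_\ell+I(z_{\ell-1},S_{\ell-1},W_\ell;h_L\mid S_\ell,W_{>\ell})\\
&\le C\kappa_\ell+I(m_\ell;h_L\mid S_\ell,W_{>\ell})\\
&\le C\kappa_\ell+\min\{J_\ell,\ r(J_\ell+D_\ell)\}.
\end{aligned}$$

The last step is Lemma A.2. Use the first term of the minimum for $\ell\le T+1$, and the second for $T+2\le\ell\le2T+1$. Then

$$J_1\le C\sum_\ell\kappa_\ell+\sum_{\ell=T+2}^{L-1}D_\ell+r^TJ_{L-1}\le CA .$$

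Finally, $I(x;h_L\mid W)\le I(x,W_1;h_L\mid W_{>1})\le J_1$, which proves (8).

**General depth.** If $L\ge L_0$, the network contains at least $L/(2L_0)$ disjoint blocks of $L_0$ consecutive layers. By data processing, its capacity is at most that of any block. Since $p$ is a product, the divergences of the block marginals of $q$ sum to at most $\mathrm{KL}(q\|p)$. Some block therefore has divergence at most $2L_0\mathrm{KL}(q\|p)/L$. Apply the short-network bound to it, and use $L_0\le C\log n$. ∎

### C.2 Proof of Theorem 3.2

We first show that, for any jointly distributed $(W^0,W)$,

$$\mathbb E\operatorname{Cap}(W)\le C\Big(1+\frac{\mathrm{KL}(\operatorname{law}W^0\,\|\,p)}{nL}+\frac{\mathbb E\|W-W^0\|_F^2}L\Big)\log n.\tag{9}$$

The idea is to move half of the neuron noise into the weights. This requires activations of constant norm, so put

$$\lambda=\sqrt{(n+1)/(2n)},\qquad z^+=\lambda\big(z,\sqrt{2n-|z|^2}\big),\qquad|z^+|^2=n+1 .$$

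Consider the network of width $n+1$ with noise variance $\sigma^2/2$ and activations $(h,h')\mapsto\phi_\ell(h)^+$, where $h'$ is the extra coordinate.

This network satisfies the modeling assumption with $C\tau_0$ in place of $\tau_0$. Indeed, let $F$ be convex and 1-Lipschitz. Replacing $|z|$ by $\mathbb E|z|$ in the last coordinate turns $F(z^+)$ into a convex 1-Lipschitz function of $z$. It changes the value by at most $\big||z|-\mathbb E|z|\big|$, and both terms are sub-Gaussian by assumption.

Give this network the weights

$$W^+_\ell=\lambda^{-1}\operatorname{diag}(W_\ell,0)+G'_\ell,$$

where $G'$ is fresh, with independent $\mathcal N(0,\sigma^2/(2n+2))$ entries. Given the earlier layers, $G'_\ell z^+_{\ell-1}\sim\mathcal N(0,\sigma^2I/2)$. After averaging over $G'$, the first $n$ pre-activations thus evolve exactly as in the original network. Revealing $G'$, which is independent of the input, can only increase mutual information. Hence $\operatorname{Cap}(W)\le\mathbb E_{G'}\operatorname{Cap}(W^+)$.

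Let $G^+_\ell$ be $\lambda^{-1}W^0_\ell$, bordered by a fresh row and column of $\mathcal N(0,2s^2/(n+1))$ entries. Then $W^+=G^+ +Y+G'$, with $\mathbb E\|Y\|_F^2\le2\mathbb E\|W-W^0\|_F^2+4s^2L$. Let $p^+$ be the Gaussian prior of variance $(2s^2+\sigma^2/2)/(n+1)$. Lemma A.1(b), in the space of all weights, gives

$$\mathrm{KL}(\operatorname{law}W^+\,\|\,p^+)\le\mathrm{KL}(\operatorname{law}W^0\,\|\,p)+(n+1)\,\mathbb E\|Y\|_F^2/\sigma^2 .$$

Theorem 3.1 for the enlarged network now yields (9).

Let $E$ be the set of $W^0$ for which some $W$ violates Theorem 3.2 with constant $C_1$. By lower semicontinuity, $W$ can be taken rational. If $p(E)>e^{-nL}$, finitely many rational $W$ already witness the violation on a set $E'$ with $p(E')>e^{-nL}$.

Draw $W^0\sim p(\cdot\mid E')$ and let $W$ be its first witness. Then $\mathrm{KL}(\operatorname{law}W^0\,\|\,p)<nL$, and all expectations are finite. This contradicts (9) once $C_1\ge2C$. ∎

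### C.3 Proof of Proposition 4.1

Take $k$ disjoint blocks of $m=\lfloor n/k\rfloor\ge n^{7/8}/2$ coordinates. Let $\Pi$ project onto the span of their indicator vectors. Put $v=s^2+\sigma^2$ and $\theta=\sqrt{\pi v/2}$. Let $q_k$ be $p$ shifted by $\theta\Pi$ in each layer. Then $\mathrm{KL}(q_k\|p)=\theta^2nLk/(2s^2)$.

If $|z_{\ell-1}|^2=n$, averaging over $W_\ell$ gives $h_\ell\sim\mathcal N(\theta\Pi z_{\ell-1},vI)$. Fix a block, and let $\alpha_\ell$ be the average of $z_\ell$ over it. Given the past, $\alpha_\ell$ is an average of $m$ independent signs with mean $f(\alpha_{\ell-1})$, where

$$f(\alpha)=\int_0^\alpha e^{-\pi t^2/4}\,dt .$$

This function is 1-Lipschitz, with $|f(\alpha)|\le|\alpha|$ and $|f(\alpha)-\alpha|\le|\alpha|^3$. Its $L$-th iterate therefore satisfies $|f^L(\alpha_0)-\alpha_0|\le L|\alpha_0|^3$.

Let $e_\ell=\alpha_\ell-f^\ell(\alpha_0)$. Hoeffding's lemma and the Lipschitz bound give $\mathbb E\cosh(\lambda e_\ell)\le e^{\lambda^2/(2m)}\,\mathbb E\cosh(\lambda e_{\ell-1})$ for all $\lambda$. By Chernoff's bound,

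$$\mathbb P\big(|e_L|\ge n^{-1/4}/4\big)\le2\exp\Big(-\frac{m\,n^{-1/2}}{32L}\Big)\le2e^{-n^{1/4}/64}.$$

The grid of multiples of $n^{-1/4}$ in $[-n^{-3/16},n^{-3/16}]$ has at least $n^{1/16}$ points. For each $k$-tuple of grid points, choose a sign vector whose block averages are within $2/m$ of them. The decoder rounds the block averages of $z_L$ to the grid.

The deterministic error is at most $2/m+8n^{-7/16}\le n^{-1/4}/4$ for large $n$. So decoding fails with probability at most $2ke^{-n^{1/4}/64}\le e^{-n^{1/5}}$. ∎

### C.4 Proof of Theorem 4.2

**Right inequality.** Take $k=\lceil32(M+1)/\log n\rceil$, which is at most $n^{1/8}$ for large $n$. With $q_k$-probability at least $1/2$, the average decoding error given $W$ is at most $1/2$. For such $W$, Fano's inequality gives $\operatorname{Cap}(W)\ge(k/32)\log n-\log2>M$. Data processing for this event yields

$$-\log p(\operatorname{Cap}>M)\le2\big(\mathrm{KL}(q_k\|p)+\log2\big)\le CnL(1+M/\log n).$$

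**Left inequality.** Theorem 3.1 with $q=p(\cdot\mid\operatorname{Cap}>M)$ gives

$$-\log p(\operatorname{Cap}>M)\ge nL\Big(\frac M{C\log n}-1\Big).$$

This suffices when $M\ge2C\log n$. For smaller $M$, it is enough to prove $-\log p(\operatorname{Cap}>\delta)\ge c_\delta nL$.

Suppose instead that $q=p(\cdot\mid\operatorname{Cap}>\delta)$ has $\mathrm{KL}(q\|p)\le\alpha^2nL/(4s^2)$, for a small $\alpha>0$ chosen below. For each $W$ in the event, choose an input law with $I(x;h_L)>\delta$.

*A coupling with deterministic bounds.* Apply Lemma A.1(c) to each $W_\ell$ given $W_{>\ell}$, using independent fresh randomness. This gives $W_\ell=G_\ell+\Delta_\ell$, where $G_\ell\sim p_1$ is independent of $F_\ell=(W_{>\ell},G_{>\ell})$ and $\mathbb E\|\Delta\|_F^2\le\alpha^2L/2$.

Let $K_\ell=\lfloor\|\Delta_\ell\|_F^2/\alpha\rfloor$. With probability at least $1/2$, we have $\sum_\ell K_\ell\le\alpha L$. There are at most $e^{\alpha'L}$ such integer sequences, where $\alpha'=\alpha\log(e(1+\alpha)/\alpha)$. Fix one of probability at least $e^{-\alpha'L}/2$, and condition on it from now on. This does not change the law of the input and activations given $W$.

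We now have $\|\Delta_\ell\|_F^2\le t_\ell:=\alpha(K_\ell+1)$, with $\sum_\ell t_\ell\le2\alpha L$. Put $\lambda_\ell=D(G_\ell\mid F_\ell\,\|\,p_1)$. The chain rule for the divergence of the conditioned law from the original one gives $\sum_\ell\lambda_\ell\le\alpha'L+\log2$.

*The recursions.* Let $\nu$ be uniform on $\{\pm1\}^n$ and $\eta^2=\sigma^2/2$. Write $m_\ell=W_\ell z_{\ell-1}+\eta\xi^1_\ell$ and $h_\ell=m_\ell+\eta\xi_\ell^2$. For $\ell<L$, set

$$d_\ell=D(z_\ell\mid F_\ell\,\|\,\nu),\quad J_\ell=I(z_\ell;h_L\mid F_\ell),\quad D_\ell=D\big(m_\ell\mid F_\ell\,\|\,\mathcal N(0,(s^2+\eta^2)I)\big).$$

Both $d_\ell$ and $J_\ell$ are at most $n$. Also $J_\ell=I(h_\ell;h_L\mid F_\ell)$, and $J_1\ge I(x;h_L\mid W,G)>\delta$.

Let $2\le\ell<L$. The vector $g=G_\ell z_{\ell-1}/s$ is standard Gaussian under $p_1\otimes\nu$. By data processing and the chain rule, $D(g\mid F_\ell\,\|\,\gamma)\le\lambda_\ell+d_{\ell-1}$. Since $\nu$ has mean zero, Lemma A.1(d) gives $\mathbb E|\Delta_\ell z_{\ell-1}|^2\le Ct_\ell(1+d_{\ell-1})$. Finally, $J_{\ell-1}\le I(m_\ell;h_L\mid F_\ell)$, as in C.1.

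With $a_\ell=\lambda_\ell+Ct_\ell$, Lemmas A.1(b) and A.2 yield, for a constant $r<1$,

$$1+D_\ell\le(1+a_\ell)(1+d_{\ell-1}),\qquad d_\ell\le rD_\ell,\qquad J_{\ell-1}\le\min\{J_\ell,\ r(J_\ell+D_\ell)\}.$$

In particular, $\delta<J_1\le\dots\le J_{L-1}\le n$.

*Counting layers.* Let $\vartheta=\delta(1-r)/2$. If $D_\ell\le\vartheta$, then $J_{\ell-1}\le\frac{1+r}2J_\ell$. This can happen for at most $C_\delta\log n$ layers.

If $D_\ell>\vartheta$, then $1+d_\ell\le e^{-c'}(1+D_\ell)$, where $c'=\log\frac{1+\vartheta}{1+r\vartheta}>0$. Telescoping $\log(1+d_\ell)$ shows that the number of these layers is at most

$$\frac{\log(1+n)+\sum_\ell a_\ell}{c'}\le\frac{\log(2+2n)+(\alpha'+C\alpha)L}{c'} .$$

Choose $\alpha$ so that $\alpha'+C\alpha\le c'/2$. Adding the two counts gives $L-2\le C_\delta\log n+L/2$. This is false when $L$ is a large enough multiple of $\log n$. ∎

## Appendix D. Q&A

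**Is this only the familiar fact that noise destroys information?** No. At the same noise level, Proposition 4.1 sends order $k\log n$ nats through the network almost without error. What survives is decided by the weights.

**Why does Theorem 3.2 not follow from the rarity of high-capacity weights?** A set of tiny Gaussian measure can lie close to every point. The proof has to use the neuron noise to smooth the weights.

**Does this prove that gradient descent finds a good representation?** No. It bounds what any algorithm's output can retain, given how far the weights moved. Whether the algorithm finds a sufficient representation is a separate question.
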